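# A Gaussian–Stable Transition for Additive Cluster Functionals and the Extremogram of ARCH(∞) Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees and Rootzén [2010] and Gómez [2014] give central limit theorems for cluster functionals of mixing and of weakly dependent sequences. We determine what happens for ARCH(∞) processes, a principal example of weak dependence. Suppose that the coefficients decay like $j^{-\beta}$, let $\kappa$ be the tail index of the squared process, and put $\alpha=\beta\kappa$. If $\alpha>2$, additive cluster functionals are asymptotically normal at the usual rate, for every intermediate sequence of thresholds. If $1<\alpha<2$, they converge more slowly, to explicit multiples of a single $\alpha$-stable variable. The second case includes stationary FIGARCH models and some finite-variance models with Gaussian noise. We deduce the limit law of the sample extremogram, and we show that the extremogram is asymptotic to a constant times $h^{1-\alpha}$.

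## I. Introduction

Inference on the extremes of a time series uses the observations above a high threshold. If their expected number is $nv_n$, confidence bands usually rest on a central limit theorem with normalization $\sqrt{nv_n}$. Drees and Rootzén [2010] proved such theorems for cluster functionals of absolutely regular arrays. Gómez [2014] replaced mixing by the weak dependence of Doukhan and Louhichi [1999], and applied his result to the extremogram of Davis and Mikosch [2009]. See also Doukhan and Gómez [2015] and Drees [2015].

ARCH(∞) processes are among the models that motivate this extension. However, its application to the extremogram assumes regular variation and convergence of the block covariances. For finite-order GARCH models, regular variation follows from Kesten [1973], as shown by Basrak, Davis and Mikosch [2002]. For infinite order, Douc, Roueff and Soulier [2008, Section 4] list both the tail behaviour and the memory of FIGARCH as open problems.

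We show that the Gaussian theory holds for these models on one side of a sharp threshold and fails on the other. A burst of volatility with total mass $M$ acts, $t$ steps later, as an intercept of size $Mt^{-\beta}$. It therefore produces about $(M/x)^{1/\beta}$ exceedances of the level $x$ by the squared process. Since $M$ has tail index $\kappa$, this number has tail index $\beta\kappa$. When $\beta\kappa<2$, a few bursts dominate the fluctuations.

The closest earlier results concern linear processes. Surgailis [2002] obtained stable limits, also with a product of two exponents as index, for empirical processes of infinite-variance moving averages. Scheffel, Oesting and Stupfler [2026] treat extremogram-type estimators for heavy-tailed linear series with long memory. There the large values come from the noise. Here the noise may be Gaussian, and the bursts are created by feedback.

Our proofs use martingale projections and resampling [Hannan, 1973; Wu, 2005]. They also use telescoping of characteristic functions, as in Bardet et al. [2008] and Bartkiewicz et al. [2011]. The preliminary tail bounds borrow a finite-size argument from Derrida et al. [2009], and supermultiplicativity and overshoot arguments from Junk and Lacoin [2024].

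Section II introduces the model and the functionals. Section III states the limit theorem, and Section IV applies it to the extremogram. Section V contains the proofs.

## II. Additive Cluster Functionals of ARCH(∞) Processes

### 1. The model

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. and consider
$$X_t=\xi_tV_t^{1/2},\qquad V_t=1+\sum_{j\ge1}a_jX_{t-j}^2 .$$
Any positive intercept reduces to $1$ by scaling. Write $\zeta_t=\xi_t^2$ and $Y_t=X_t^2$. Define $G_{i,t}=0$ for $t<i$, $G_{i,i}=1$, and
$$G_{i,t}=\sum_{i\le j<t}a_{t-j}\zeta_jG_{i,j}\qquad(t>i).$$
We work with the usual causal solution $V_t=\sum_{i\le t}G_{i,t}$, under the following assumptions.

**(A.1)** $a_j>0$ for all $j$, and $a_j\sim aj^{-\beta}$ with $a>0$ and $\beta>1$.

**(A.2)** The exponent $\kappa=\sup\{r\ge0:\mathbb EY_0^r<\infty\}$ satisfies $\alpha:=\beta\kappa>1$.

**(A.3)** $\xi_0$ has a positive $C^1$ density $q$, and for some $p>\kappa$ with $p\ge1$,
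$$\int(1+|y|^{2p})\big(q(y)+|yq'(y)|\big)\,dy<\infty .$$

Assumption (A.2) holds if $\mathbb E\zeta_0\sum a_j<1$, because then $\kappa\ge1$. Since $Y_0\ge a_1\zeta_0Y_{-1}$, we have
$$a_1^r\,\mathbb E\zeta_0^r>1\ \Longrightarrow\ \kappa\le r.\tag{1}$$
Hence (A.3) holds for Gaussian noise, and for Student noise with more than two degrees of freedom.

### 2. The functionals

Let $\mathcal F$ be the set of bounded Borel functions $f:\mathbb R^{\ell+1}\to\mathbb R$ that vanish near the origin, where $\ell\ge0$ is arbitrary. For thresholds $u_n$, put
$$v_n=\mathbb P(|X_0|>u_n),\qquad N_n(f)=\sum_{t=1}^nf(X_t/u_n,\dots,X_{t+\ell}/u_n).$$
These additive cluster functionals are the generalized tail array sums of Drees and Rootzén [2010, Section 3].

We first need regular variation, which we prove as a preliminary step. Put $Y_t^e=\zeta_tG_{0,t}$. A *test function* is a bounded Lipschitz function on $[0,\infty)^{\ell+1}$ that vanishes near the origin.

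**Proposition 1.** *Assume (A.1)–(A.3). Then $\mathbb P(Y_0>y)\sim c_0y^{-\kappa}$ with $0<c_0<\infty$, and*
$$\mu(f)=\lim_{u\to\infty}\frac{\mathbb Ef(X_0/u,\dots,X_\ell/u)}{\mathbb P(|X_0|>u)}$$
*exists for every $f\in\mathcal F$. There is $K\in(0,\infty)$ such that, for every test function $g$,*
$$\lim_{y\to\infty}y^\kappa\,\mathbb Eg\Big(\frac{Y_0}y,\dots,\frac{Y_\ell}y\Big)=K\lim_{y\to\infty}y^\kappa\sum_{t\in\mathbb Z}\mathbb Eg\Big(\frac{Y^e_t}y,\dots,\frac{Y^e_{t+\ell}}y\Big).\tag{2}$$
*If $\mathbb E\zeta_0\sum a_j=1$ and $\kappa=1$, then $K=1$.*

## III. Gaussian and Stable Limits

For $f,g\in\mathcal F$, let $f\otimes_hg\in\mathcal F$ be the product of $f$ and of $g$ applied to the window shifted by $h$. Set
$$c(f,g)=\sum_{h\in\mathbb Z}\mu(f\otimes_hg),\qquad I(f)=\int_0^\infty\mathbb Ef\big(y^{-\beta/2}X_0,\dots,y^{-\beta/2}X_\ell\big)\,dy .$$
The integral converges because $\alpha>1$. Put $F(y)=e^{\mathrm iy}-1-\mathrm iy$.

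**Theorem 1.** *Assume (A.1)–(A.3). Let $u_n\to\infty$ and $nv_n\to\infty$. The following limits hold in finite-dimensional distributions, indexed by $f\in\mathcal F$.*

*(i) If $\alpha>2$, the series $c(f,g)$ converges absolutely and*
$$(nv_n)^{-1/2}\big(N_n(f)-\mathbb EN_n(f)\big)\Longrightarrow Z(f),$$
*where $Z$ is a centered Gaussian process with covariance $c$.*

*(ii) If $\alpha<2$, then*
$$(nv_n)^{-1/\alpha}\big(N_n(f)-\mathbb EN_n(f)\big)\Longrightarrow Z(f):=I(f)\,\Lambda,$$
*where $\Lambda$ is the centered, totally right-skewed $\alpha$-stable variable with*
$$\log\mathbb Ee^{\mathrm i\theta\Lambda}=Ka^\kappa\int_0^\infty F(\theta y)\,\alpha y^{-\alpha-1}\,dy .$$

**Remark 1.** The thresholds are subject to no further restriction, and $f$ need not be continuous. In (ii), the coefficient $I(f)$ depends on the ordinary law of the process, rather than on its tail measure. For the number of exceedances of $\lambda u_n$ by $|X_t|$, it equals $\lambda^{-2/\beta}\mathbb E|X_0|^{2/\beta}$.

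**Remark 2.** We do not obtain the limit law at the critical value $\alpha=2$. We also do not treat non-additive cluster functionals or uniformity over infinite classes.

## IV. Application: the Extremogram

Let $A,B\subset\mathbb R$ be Borel sets bounded away from zero, with $\mu(\mathbb 1_A)>0$. Put $f^h(y_0,\dots,y_h)=\mathbb 1_A(y_0)\mathbb 1_B(y_h)$. By Proposition 1, the extremogram $\rho_{A,B}(h)=\mu(f^h)/\mu(\mathbb 1_A)$ exists. Its pre-asymptotic version and its estimator are
$$\rho_{A,B,n}(h)=\mathbb P(X_h\in u_nB\mid X_0\in u_nA),\qquad\widehat\rho_{A,B,n}(h)=\frac{\sum_{t=1}^{n-h}\mathbb 1\{X_t\in u_nA,\ X_{t+h}\in u_nB\}}{\sum_{t=1}^n\mathbb 1\{X_t\in u_nA\}} .$$

**Corollary 1.** *Under the assumptions of Theorem 1, with $\alpha\ne2$, we have, jointly over finitely many lags,*
$$(nv_n)^{1-1/\min(\alpha,2)}\big(\widehat\rho_{A,B,n}(h)-\rho_{A,B,n}(h)\big)\Longrightarrow\frac{Z(f^h)-\rho_{A,B}(h)Z(\mathbb 1_A)}{\mu(\mathbb 1_A)} .$$

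Write $\rho(h)$ for the extremogram with $A=B=\{|y|>1\}$.

**Theorem 2.** *Assume (A.1)–(A.3), and let $Y',Y''$ be independent copies of $X_0^2$. As $h\to\infty$,*
$$\rho(h)\sim Ka^\kappa h^{1-\alpha}\int_0^\infty\mathbb E\Big[\min\big(\lambda^{-\beta}Y',(1+\lambda)^{-\beta}Y''\big)^\kappa\Big]d\lambda,$$
*and the integral is finite and positive. In particular, $\rho$ is summable if and only if $\alpha>2$.*

For these sets and $\alpha<2$, the limit in Corollary 1 is
$$\Big(\mathbb E\min(|X_0|,|X_h|)^{2/\beta}-\rho(h)\,\mathbb E|X_0|^{2/\beta}\Big)\Lambda .$$
The coefficient is positive for all large $h$, because $|X_t|\ge|\xi_t|$ and $\rho(h)\to0$. Thus the sample extremogram is not asymptotically normal at these lags.

**Example 1 (finite fourth moment).** If $\mathbb EX_0^4<\infty$, then $\alpha\ge2\beta>2$ and the Gaussian limit holds.

**Example 2 (finite variance).** Take standard Gaussian noise, $1<\beta<2$ and $1<r<2/\beta$. Choose the coefficients so that $\sum a_j<1$ and $a_1^r\mathbb E\zeta_0^r>1$. The variance is finite, but (1) gives $\alpha<2$, so the limit is stable.

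**Example 3 (FIGARCH).** Here $\sum a_jy^j=1-(1-y)^d$ and $\mathbb E\zeta_0=1$. Douc, Roueff and Soulier [2008, Corollary 3] prove that, for nondegenerate $\zeta_0$ and $d$ close enough to $1$, the solution exists with $\kappa=1$. Under (A.3) we obtain $\alpha=1+d$, $K=1$ and $a=d/\Gamma(1-d)$. The extremogram decays like $h^{-d}$, and its estimator has a $(1+d)$-stable limit at rate $(nv_n)^{d/(1+d)}$.

## V. Proofs

### 1. Inputs and moment bounds

Fix exponents
$$1/\beta<s<\min(1,\kappa),\qquad\max(s,\ \kappa/2,\ \kappa-1/\beta)<r<\kappa,$$
with $s<\kappa/2$ if $\alpha>2$. The map $Z\mapsto\|Z\|_r^s$ is subadditive. Let $\mathcal A_t=\sigma(\xi_i:i<t)$ and $\omega_k=(1+k)^{-\beta}$.

For a sequence $\varphi=(\varphi(k))_{k\ge0}$, put
$$\|\varphi\|=\sup_k|\varphi(k)|/\omega_k,\qquad|\varphi|=\Big(\sum_k|\varphi(k)|^s\Big)^{1/s}\le C\|\varphi\| .$$
Let $E=\{\varphi\ge0:\|\varphi\|<\infty\}$. Its balls $\{\|\varphi\|\le R\}$ are compact for the metric $|\varphi-\varphi'|^s$, and continuity on $E$ will mean continuity on each ball.

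Let $S$ be the left shift, $e=(1,0,\dots)$, $\mathbf a=(a_1,a_2,\dots)$ and $T_\gamma\varphi=S\varphi+\gamma\varphi(0)\mathbf a$. An *input* $\varphi\ge0$ generates the states $\varphi_0=\varphi$, $\varphi_{t+1}=T_{\zeta_t}\varphi_t$, and the variables
$$V_t^\varphi=\varphi_t(0)=\sum_k\varphi(k)G_{k,t},\qquad Y_t^\varphi=\zeta_tV^\varphi_t,\qquad M^\varphi_t=\sum_{j<t}Y^\varphi_j .$$
We set $Y_t^\varphi=0$ for $t<0$. The total mass is $M^\varphi=M_\infty^\varphi$, and $\tau_y=\inf\{t:M_t^\varphi>y\}$ is a stopping time. The recursion gives
$$\varphi_t(k)\le V^\varphi_{t+k},\qquad\|\varphi_t\|\le\|\varphi\|+CM^\varphi_t,\qquad\sum_{j\le t}V_j^\varphi\le|\varphi|+CM^\varphi_t.\tag{3}$$
For $\varphi=e$ and $t\ge1$, the second bound improves to $\|\varphi_t\|\le CM_t^e$.

The variable $\zeta_tG_{i,t}$ is the sum, over chains $i=t_0<\dots<t_m=t$, of $\prod\zeta_{t_j}\prod a_{t_j-t_{j-1}}$. This expression is symmetric under time reversal. Hence
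$$\sum_k\varphi(k)Y_{-k}\overset d=M^\varphi,\qquad\text{and in particular } Y_0\overset d=M^e.\tag{4}$$

**Lemma 1.** *For $\varphi\in E$ and $y>0$:*

*(a) $\|G_{0,t}\|_r\le C\omega_t$. Consequently $\|V_t^\varphi\|_r\le C\|\varphi\|\omega_t$ and $\sum_t\|V^\varphi_t\|_r^s\le C|\varphi|^s$. For any bounded input, $\|V_t^\varphi\|_r\le C\sup\varphi$.*

*(b) $\mathbb E(M^\varphi_{\tau_y})^p\le C\big(|\varphi|^p+\mathbb E(M^\varphi\wedge y)^p\big)$.*

*(c) $\mathbb P(M^\varphi>y)+\sum_t\mathbb P(Y^\varphi_t>y)\le C|\varphi|^\kappa y^{-\kappa}$.*

*(d) $\mathbb P(M^e>y)\ge cy^{-\kappa}$ for $y\ge1$, with $c>0$.*

**Proof.** We omit the superscript when the input is $e$.

(a) Put $g_t=\|G_{0,t}\|_r^s$ and $q_k=\|\varphi_J(k)\|_r^s$, for the input $e$. Independence gives $g_t\le\sum_{k\le t-J}q_kg_{t-J-k}$ for $t\ge J$. By (3), $\varphi_J(k)\le CM\omega_k$, and $\varphi_J(k)\to0$ as $J\to\infty$. Since $M\in L^r$, we can fix $J$ such that $\sum q_k\le2^{-\beta s-1}$. Summing the recursion gives $\sum g_t<\infty$.

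Let $D_t=\max_{j\le t}g_j/\omega_j^s$. For $t\ge4J$, split the recursion at $k=t/4$ and use $q_k\le C\omega_k^s$. This gives $D_t\le D_t/2+C$, which proves the first bound. The others follow by subadditivity.

(b) By (3),
$$\sum_t(V^\varphi_t)^p\,\mathbb 1\{M^\varphi_t\le y\}\le\big(|\varphi|+C(M^\varphi\wedge y)\big)^p.\tag{5}$$
Since $\zeta_t$ is independent of $\mathcal A_t$, this bounds the $p$th moment of the last increment $Y^\varphi_{\tau_y-1}$ on $\{\tau_y<\infty\}$. The preceding mass is at most $M^\varphi\wedge y$.

(c) Let $G_*=\sup_tG_{0,t}\le1+CM$. The inequality $G_{0,t}\ge G_{0,j}G_{j,t}$ and the strong Markov property give, for $y>1$ and $\gamma<\kappa$,
$$\mathbb P(G_*>y)^m\le\mathbb P(G_*>y^m)\le C_\gamma y^{-m\gamma}.$$
Hence $\mathbb P(G_*>y)\le y^{-\kappa}$.

Fix $y\ge1$, and put $\tau=\tau_y$ and $B(y)=\mathbb E(1\wedge M/y)^p$. On $\{M>3y,\ G_*\le\eta y\}$ there are two possibilities.

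- If $M_\tau>2y$, then $Y_{\tau-1}^e>y$ and $\zeta_{\tau-1}>1/\eta$. By (5), this has probability at most $C\,\mathbb E[\zeta_0^p;\zeta_0>1/\eta]B(y)$.
- If $M_\tau\le2y$, then $\varphi_\tau(k)\le y\min(\eta,C\omega_k)$ for all $k$, and this state produces a mass larger than $y$. The probability is at most $B(y)\,\mathbb P(M^{\min(\eta,C\omega)}>1)$.

The last factor tends to $0$ with $\eta$, because $M^\omega<\infty$ almost surely. Thus
$$\mathbb P(M>3y)\le(\eta y)^{-\kappa}+\delta(\eta)B(y),\qquad\delta(\eta)\to0 .$$
Let $D(y)=\sup_{y'\le y}y'^\kappa\mathbb P(M>y')$. Then $y^\kappa B(y)\le pD(y)/(p-\kappa)$. For small $\eta$ we obtain $D(3y)\le C+D(y)/2$, so $D$ is bounded.

For general $\varphi\ne0$, the variable $(M^\varphi/|\varphi|)^s$ is at most a convex combination of copies of $M^s$. By Jensen's inequality, it exceeds $2y$ with probability at most $\mathbb E(M^s-y)_+/y\le Cy^{-\kappa/s}$. This bounds the first term in (c).

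For the sum, (a) suffices when $y\le|\varphi|$. When $y>|\varphi|$, only times $t\ge\tau_y-1$ contribute. Applying (a) at $\tau_y$ bounds the sum by $C\,\mathbb E[(M^\varphi/y)^s;M^\varphi>y]\le C|\varphi|^\kappa y^{-\kappa}$.

(d) Restarting at $\tau=\tau_y$ gives, for $\kappa<\gamma\le p$,
$$\|M_m\|_\gamma^s\le\|M_\tau\|_\gamma^s+C\|M_\tau\mathbb 1_{\tau<\infty}\|_\gamma^s\,\|M_m\|_\gamma^s .$$
The norms $\|M_m\|_\gamma$ are finite and increase to infinity, so $C\|M_\tau\mathbb 1_{\tau<\infty}\|_\gamma^s\ge1$. Let $\gamma\downarrow\kappa$. Hölder's inequality, (b) and (c) then give
$$c\le\mathbb E[M_\tau^\kappa;\tau<\infty]\le(Cy^{p-\kappa})^{\kappa/p}\,\mathbb P(M>y)^{1-\kappa/p}.\qquad\square$$

### 2. The influence of one innovation

The stationary state is $\Phi_t(k)=1+\sum_{j\ge1}a_{j+k}Y_{t-j}$. It obeys the same recursion as $\varphi_t$, with $\Phi_t(0)=V_t$ and $\sup_k\Phi_t(k)\le CV_t$. Put $W_t=(1+\zeta_t)V_t$. By (4) and Lemma 1(c),
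$$\mathbb P(W_0>y)\le Cy^{-\kappa}.\tag{6}$$

Let $\mathcal K$ be the cone of finite-valued nonnegative combinations of the constant sequence and the shifts of $\mathbf a$. On $\mathcal K$, the coordinates $\varphi(0),\dots,\varphi(\ell)$ are comparable. For $f\in\mathcal F$, define
$$\bar f(\varphi)=\mathbb Ef\Big(\big(\xi_t(V^\varphi_t)^{1/2}\big)_{0\le t\le\ell}\Big).$$
The vector inside has density $\prod_tq(y_t/\sqrt{V_t^\varphi})/\sqrt{V_t^\varphi}$, where $V^\varphi_t=\varphi(t)+\sum_{j<t}a_{t-j}y_j^2$. The logarithmic derivative of this density with respect to $\varphi(t)$ is
$$-\frac{1+\xi_tq'(\xi_t)/q(\xi_t)}{2V_t^\varphi}.\tag{7}$$
Moreover $|f|\le C\min\big(1,\varphi(0)^p\prod_t(1+\zeta_t)^p\big)$. By (A.3), on $\mathcal K$,
$$|\bar f(\varphi)|\le C(1\wedge\varphi(0)^p),\qquad|\nabla\bar f(\varphi)|\le C(1\wedge\varphi(0)^{p-1}).$$
Consequently, if $\varphi,\varphi'\in\mathcal K$, $\eta=\max_{k\le\ell}|\varphi(k)-\varphi'(k)|$ and $v=\varphi(0)\vee\varphi'(0)$, then
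$$|\bar f(\varphi)-\bar f(\varphi')|\le C\min(1,\ \eta^s,\ \eta^sv^{r-s}).\tag{8}$$

For a level $x>0$, write $f_t=f(X_t/\sqrt x,\dots,X_{t+\ell}/\sqrt x)$ and $\bar f_t=\mathbb E[f_t|\mathcal A_t]=\bar f(\Phi_t/x)$. Define
$$P_i=\mathbb E[\,\cdot\,|\mathcal A_{i+1}]-\mathbb E[\,\cdot\,|\mathcal A_i],\qquad\theta_j(w)=C\min\big(1,(w^r\wedge w^s)\,\omega_{|j|}^s\big).$$
Then $\sum_j\theta_j(w)\le C(w^r\wedge w^{1/\beta})$.

**Lemma 2.** *Let a prime denote replacement of $\xi_i$ by an independent copy. For $t>i$,*
$$\mathbb E\big[|\bar f_t-\bar f_t'|\,\big|\,\mathcal A_{i+1}\big]\le\theta_{t-i}(W_i/x).$$
*Also $|P_if_t|\le\theta_{t-i}(W_i/x)$ for $t\ge i-\ell$, and $P_if_t=0$ for $t<i-\ell$.*

**Proof.** The states at time $i+1$ differ by $(\zeta_i-\zeta_i')V_i\mathbf a$. Condition on $\mathcal A_{i+1}$ and $\xi_i'$, and put $w=(1+\zeta_i')W_i/x$. By Lemma 1(a), the quantities in (8), for $\Phi_t/x$ and $\Phi_t'/x$, satisfy $\|\eta\|_r\le Cw\,\omega_{t-i}$ and $\|v\|_r\le Cw$. Hölder's inequality and integration over $\xi_i'$ give the first assertion.

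This also bounds $P_if_t=\mathbb E[\bar f_t-\bar f_t'|\mathcal A_{i+1}]$ for $t>i$. For $i-\ell\le t\le i$, use $Y_j\le CW_i$ for $i-\ell\le j\le i$. Both conditional expectations of $|f_t|$ are then at most $C\min(1,(W_i/x)^p)$. $\square$

### 3. Proof of Proposition 1

*Step 1: harmonic functions.* Write $H^\lambda(\varphi)=\lambda^{-\kappa}H(\lambda\varphi)$. Let $\mathcal H$ be the vector space of functions on $E$ such that

- $|H(\varphi)|\le C|\varphi|^\kappa$,
- the family $(H^\lambda)_{\lambda>0}$ is equicontinuous on every ball,
- $H(\varphi)=\mathbb EH(T_{\zeta_0}\varphi)$.

We show by a Choquet–Deny argument that each $H\in\mathcal H$ is $\kappa$-homogeneous and is determined by $H(e)$.

Put $H_*(\varphi)=\liminf_{y\to\infty}y^\kappa\mathbb E(1\wedge M^\varphi/y)^p$. This function is $\kappa$-homogeneous. By Lemma 1(c,d), it is at most $C|\varphi|^\kappa$ and is positive for $\varphi\neq0$. It is continuous by Minkowski's inequality and Lemma 1(c). Fatou's lemma gives $H_*(\varphi)\ge\mathbb EH_*(T_{\zeta_0}\varphi)$.

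Define the measures $\pi_y^\varphi=y^\kappa\,\mathbb P(\varphi_{\tau_y}/y\in\cdot\,,\ \tau_y<\infty)$. By (3) and Lemma 1(b), the integrals $\int(1+\|\psi\|)^p\,d\pi_y^\varphi(\psi)$ are bounded for $y\ge\|\varphi\|$, and
$$\liminf_{y\to\infty}\int(1+\|\psi\|)^p\,d\pi^\varphi_y(\psi)\le CH_*(\varphi).\tag{9}$$
On $\{\tau_y=\infty\}$ we have $|\varphi_t|\to0$. Optional stopping, justified by Lemma 1(b), therefore gives
$$H(\varphi)=\int H^y\,d\pi^\varphi_y,\qquad H_*(\varphi)\ge\int H_*\,d\pi_y^\varphi.\tag{10}$$
In particular $|H|\le CH_*$.

Suppose that $c=\sup H/H_*>0$. Let $\mathcal C_R=\{\|\psi\|\le R,\ H_*(\psi)\ge1/R\}$, a compact set. Take $\varphi\neq0$ with $H(\varphi)\ge cH_*(\varphi)/2$, and take $y$ nearly realizing (9). Then
$$\tfrac12H_*(\varphi)\le\int H_*\,d\pi^\varphi_y\le CR^\kappa\pi_y^\varphi(\mathcal C_R)+C(R^{-1}+R^{\kappa-p})H_*(\varphi).$$
For a fixed large $R$ this gives $\pi_y^\varphi(\mathcal C_R)\ge c'H_*(\varphi)$, with $c'>0$ independent of $\varphi$. By (10),
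$$cH_*(\varphi)-H(\varphi)\ge c'H_*(\varphi)\inf_{\lambda>0,\ \psi\in\mathcal C_R}(cH_*-H^\lambda)(\psi).$$
By the definition of $c$, the infimum must be zero. By Arzelà–Ascoli, some limit $\widetilde H\in\mathcal H$ of a sequence $H^{\lambda_m}$ satisfies $\widetilde H\le cH_*$, with equality at some $\psi\ne0$.

The function $cH_*-\widetilde H$ is nonnegative, continuous and superharmonic, and $\zeta_0$ has support $[0,\infty)$. Equality therefore propagates from $\psi$ to every $T_\gamma\psi$ with $\gamma\ge0$. Using $T_0=S$, we may assume $\psi(0)>0$. Equality then holds at $S\psi+\lambda\mathbf a$ for all $\lambda\ge0$, and equicontinuity gives
$$\widetilde H^\lambda(\mathbf a)\to cH_*(\mathbf a)>0\qquad(\lambda\to\infty).\tag{11}$$

Apply this conclusion to $H^w-H$, where $w>1$, passing to a subsequence along which $H^{\lambda_m}$ also converges. If $H^w-H$ were positive somewhere, (11) would give a bounded sequence $\widetilde H^{w^j}(\mathbf a)$ whose increments have a positive limit. This is impossible. Applying the same argument to $-H$ yields $H^w=H$.

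Now (11), applied to $\pm H$, shows that $H(\mathbf a)=0$ forces $H=0$. Since $H(e)=\mathbb E\zeta_0^\kappa\,H(\mathbf a)$, the claim follows.

*Step 2: convergence for an input.* Let the test function $g$ vanish on $\{|\mathbf y|_1\le\varepsilon_0\}$, and put
$$H_y(\varphi)=y^\kappa\sum_{t\in\mathbb Z}\mathbb Eg(Y_t^\varphi/y,\dots,Y^\varphi_{t+\ell}/y).$$
For small $\delta$,
$$|g(\mathbf y)-g(\mathbf y')|\le C\delta\,\mathbb 1\{|\mathbf y|_1>\varepsilon_0/2\}+C\,\mathbb 1\{|\mathbf y-\mathbf y'|_1>\delta\}.\tag{12}$$
Lemma 1(c) gives, uniformly in $y>0$,
$$|H_y(\varphi)|\le C|\varphi|^\kappa,\qquad|H_y(\varphi)-H_y(\varphi')|\le C\delta|\varphi|^\kappa+C\delta^{-\kappa}|\varphi-\varphi'|^\kappa .$$
Also $H_y^\lambda=H_{y/\lambda}$. Erasing $Y_0^\varphi$ affects at most $\ell+1$ windows, so $H_y(\varphi)-\mathbb EH_y(T_{\zeta_0}\varphi)=O(y^{\kappa-p})$. Hence every limit point of $H_y$, as $y\to\infty$, lies in $\mathcal H$.

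Next erase all terms before $\tau_x$. The number of windows that change by more than $\delta$ is at most $(\ell+1)(M^\varphi_{\tau_x}/\delta xy)^p$. By (12) and Lemma 1(b,c), for fixed $\varphi$ and uniformly in $x\ge1$,
$$\Big|H_{xy}(\varphi)-\int H_y\,d\pi_x^\varphi\Big|\le C\delta+C\delta^{-p}y^{\kappa-p}.$$
If $H_{y_m}\to H$ on balls, then $\int H_{y_m}\,d\pi_x^\varphi\to\int H\,d\pi^\varphi_x$ uniformly in large $x$, because $p>\kappa$. The last integral equals $H(\varphi)$, by homogeneity and (10). Thus $H_y$ has a limit $H^{(g)}\in\mathcal H$.

*Step 3: the stationary process.* Put $\mathbf z_i=y^{-1}(\zeta_tG_{i,t})_{0\le t\le\ell}$, so that $\sum_i\mathbf z_i=(Y_0,\dots,Y_\ell)/y$. Let
$$D=g\Big(\sum_i\mathbf z_i\Big)-\frac1L\sum_{\mathcal I}g\Big(\sum_{i\in\mathcal I}\mathbf z_i\Big),$$
where $\mathcal I$ runs over the integer intervals of length $L$. By stationarity,
$$y^\kappa\mathbb ED=y^\kappa\mathbb Eg(Y_0/y,\dots,Y_\ell/y)-L^{-1}H_y(\mathbb 1_{[0,L)}).$$

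After reversing the noise, $|\mathbf z_{\ell-j}|_1=Y_j^\varphi/y$ with $\varphi=\mathbb 1_{[0,\ell]}$. In reversed time let $\tau=\tau_{\varepsilon y}$, where $\varepsilon<\varepsilon_0$. Put $\mathcal J=[\tau-1,\tau+J)$ and $\Sigma=\sum_{j\ge\tau+J}(Y_j^\varphi/y)^s$. The mass before $\mathcal J$ is at most $\varepsilon y$. Exactly $L-J$ intervals contain $\mathcal J$, and $2J$ others meet it. Since $g$ is bounded and Lipschitz, it is $s$-Hölder, so
$$|D|\le C(\varepsilon+J/L)\,\mathbb 1\{M^\varphi>\varepsilon_0y\}+C\Sigma\,\mathbb 1\{\tau<\infty\}.$$
Lemma 1 gives
$$\limsup_{y\to\infty}y^\kappa\mathbb E|D|\le C(\varepsilon+J/L)+C_\varepsilon J^{1-\beta s}.$$
Let $L\to\infty$, then $J\to\infty$, then $\varepsilon\to0$. The left side of (2) therefore exists and equals $\lim_LL^{-1}H^{(g)}(\mathbb 1_{[0,L)})$.

By Lemma 1(d), this limit is positive for some $g\ge0$. The corresponding function $H$ spans $\mathcal H$. We obtain (2) with
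$$K=\lim_{L\to\infty}\frac{H(\mathbb 1_{[0,L)})}{LH(e)}\in(0,\infty).$$
If $\mathbb E\zeta_0\sum a_j=1$ and $\kappa=1$, then $\sum_k\varphi(k)$ belongs to $\mathcal H$, and so $K=1$.

Approximation from above and below, together with homogeneity, extends (2) to $\mathbb 1\{y_0>1,y_h>1\}$. Taking $h=0$ gives the tail of $Y_0$.

*Step 4: Borel functions.* Put $\Phi^L(k)=\sum_{j\le L}a_{j+k}Y_{-j}$ and $V^L=\Phi^L(0)$. We have $\sup_k|\Phi_0(k)-\Phi^L(k)|\le C(V_0-V^L)$. By (4) and Lemma 1(c), for every $\delta>0$,
$$\lim_{L\to\infty}\limsup_{x\to\infty}x^\kappa\,\mathbb P(V_0-V^L>\delta x)=0.\tag{13}$$
Let $\chi(v)=1\wedge(v-1)_+$. The variable $\bar f(\Phi^L/x)\chi(V^L/\varepsilon x)$ is a test function of $(Y_{-L},\dots,Y_{-1})/x$. By (8), (13) and the bound $|\bar f(\varphi)|\le C\varphi(0)^p$, its $L^1$ distance from $\bar f(\Phi_0/x)$ is at most
$$C\big(\varepsilon^{p-\kappa}+o(1)\big)x^{-\kappa}$$
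as $x\to\infty$ and then $L\to\infty$. Hence $\mu(f)$ exists. $\square$

### 4. Proof of Theorem 1(i)

By linearity it suffices to treat one $f$. Put $x=u_n^2$. Since $2s<\kappa<2r$, Lemma 2 and (6) give
$$\|P_0f_j\|_2\le C\sqrt{v_n}\,\omega_{|j|}^s .$$
Orthogonality of the projections yields $|\mathrm{Cov}(f_0,f_h)|\le Cv_n\omega_{|h|}^s$. By Proposition 1 and dominated convergence,
$$\mathrm{Var}\,N_n(f)/(nv_n)\to c(f,f).\tag{14}$$

Let $D_i=\sum_{j=-\ell}^JP_if_{i+j}$. For fixed $J$ these are uniformly bounded martingale differences. Expanding $f_t-\mathbb Ef_t=\sum_jP_{t-j}f_t$ gives
$$\limsup_n(nv_n)^{-1/2}\Big\|N_n(f)-\mathbb EN_n(f)-\sum_{i=1}^nD_i\Big\|_2\le CJ^{1-\beta s}.\tag{15}$$

We show that $(nv_n)^{-1}\sum D_i^2$ converges in probability to a constant. Write $D_0=\Theta((X_{-\ell},\dots,X_0)/u_n,\Phi_0/x)$, where $\Theta$ is bounded and does not depend on $n$. By (7), $\Theta$ is Lipschitz in the finitely many relevant state coordinates on $\mathcal K\cap\{\varphi(0)\ge\varepsilon\}$, uniformly in its first argument. Lemma 2 gives
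$$\mathbb E[D_0^2;V_0\le3\varepsilon x]\le C\varepsilon^{(p\wedge2r)-\kappa}v_n .$$
By (13), $D_0^2$ is therefore approximated in $L^1$, up to an arbitrarily small multiple of $v_n$, by
$$\Theta\big((X_{-\ell},\dots,X_0)/u_n,\Phi^L/x\big)^2\,\chi(V^L/\varepsilon x).$$
This is a fixed function $g\in\mathcal F$ of a finite window. By (14) and Proposition 1, $N_n(g)/(nv_n)\to\mu(g)$ in $L^2$. Hence $(nv_n)^{-1}\sum D_i^2$ converges in $L^1$ to a constant $c_J$.

A martingale array whose increments are uniformly $o(1)$, and whose sum of squares converges in probability to $c_J$, converges in law to $\mathcal N(0,c_J)$ [Hall and Heyde, 1980, Theorem 3.2]. By (14) and (15), $c_J\to c(f,f)$ as $J\to\infty$, and (15) completes the proof. $\square$

### 5. The delayed effect of a burst

**Lemma 3.** *Let $\psi=\sum_{i\ge1}y_iS^{i-1}\mathbf a$, where $y_i\ge0$ and $\sum y_i\le R$. Put $m_j=\sum_iy_ia_{i+j}/a_j$. For fixed $k$, as $j\to\infty$,*
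$$\psi_j(k)/a_j-(m_j+M^\psi)\,\Phi_j(k)\to0$$
*in probability. Moreover, $M^\psi$ and any finite sets of coordinates of $\Phi_j$ and $\Phi_{j'}$ are asymptotically independent as $j,\,j'-j\to\infty$. Both statements are uniform in $(y_i)$.*

**Proof.** Let $\gamma_i$ be the contribution of a unit input at time $i$ to coordinate $k$ of the state at time $j$. Then $0\le\gamma_i\le G_{i,j+k}$ and $\Phi_j(k)=\sum_{i\le j+k}\gamma_i$. With $m=\lfloor j/2\rfloor$,
$$\psi_j(k)=\sum_{i=m}^{j+k}\psi_m(i-m)\gamma_i,\qquad\psi_m(i-m)=\psi(i)+\sum_{t<m}a_{i-t}Y_t^\psi .$$
The two factors in each term of the first sum are independent. Also $\|\psi_m(i-m)\|_r\le\|V_i^\psi\|_r\le CRa_j$. By Lemma 1(a), the terms with $j-i>J$ are uniformly negligible as $J\to\infty$, both in $\psi_j(k)/a_j$ and in $\Phi_j(k)$.

For fixed $j-i$, we have $\psi(i)/a_j-m_j\to0$. The ratios $a_{i-t}/a_j$ are bounded for $t<m$ and tend to $1$ for fixed $t$. Finally, $\sum_{t>J}Y_t^\psi\to0$ in $L^r$, uniformly. This proves the first assertion. The same truncations approximate the three variables by functions of disjoint stretches of noise, which proves the second. $\square$

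For a summable nonnegative sequence $\mathbf y=(y_1,y_2,\dots)$, with $\psi$ as in the lemma, define
$$\Xi(\mathbf y)=\mathbb E\Big(\sum_iy_i+M^\psi\Big)^{1/\beta}.$$
Finite sequences are extended by zeros. The Markov property gives $\Xi(\mathbf y)=\mathbb E\,\Xi(\zeta_0\psi(0),\mathbf y)$. Together with Lemma 1(c), this yields
$$|\Xi(\mathbf y)-\Xi(\mathbf y')|\le C|\mathbf y-\mathbf y'|_1^{1/\beta},\qquad|\Xi(y_0,\mathbf y)-\Xi(\mathbf y)|\le C(y_0+\psi(0))^{1/\beta}.\tag{16}$$

### 6. Proof of Theorem 1(ii)

Put
$$x=u_n^2,\qquad z=n^{1/\kappa},\qquad b=(z/x)^{1/\beta},\qquad\gamma=a^{1/\beta}I(f).$$
Then $nv_n\sim c_0b^\alpha$, $b\to\infty$, $b=o(z^{1/\beta})$ and $b=o(n)$. By linearity in $f$ and a change of variables, it suffices to prove
$$\mathbb Ee^{\mathrm i(N_n(f)-\mathbb EN_n(f))/b}\to e^\Psi,\qquad\Psi=Kc_0\int_0^\infty F(\gamma m^{1/\beta})\,\kappa m^{-\kappa-1}\,dm.\tag{17}$$

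Let $Q(w)=w^{1/\beta}\wedge w^{2/\beta}$. Since $1/\beta<\kappa<2/\beta$, (6) has the following consequence.

**(U)** The quantity $n\mathbb EQ(W_0/z)$ is bounded. The contribution to it of $\{W_0\le\varepsilon z\}$, of $\{W_0>z/\varepsilon\}$, or of any event of probability at most $\varepsilon/n$, tends to $0$ with $\varepsilon$, uniformly in $n$.

*Step 1: a martingale.* The difference $\sum_{t=1}^n(f_t-\bar f_t)$ is a sum of $\ell+1$ martingales. By Lemma 2, its $L^2$ norm is $O(\sqrt{nv_n})=o(b)$. We may thus replace $f_t$ by $\bar f_t$. Define
$$\mathcal M_t=\frac1b\,\mathbb E\Big[\sum_{j=1}^n(\bar f_j-\mathbb E\bar f_j)\,\Big|\,\mathcal A_t\Big],\qquad\Delta_t=\mathcal M_{t+1}-\mathcal M_t,\qquad\phi_t=\mathbb Ee^{\mathrm i\mathcal M_t}.$$
Lemma 2 gives $|\Delta_t|\le C(W_t/z)^{1/\beta}$. The martingale property and (U) give
$$\phi_{t+1}-\phi_t=\mathbb E\big[e^{\mathrm i\mathcal M_t}F(\Delta_t)\big]=O(1/n).\tag{18}$$

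For $t<0$, Lemma 2 also gives $|\Delta_t|\le\varepsilon_t(W_t/z)^s$, where $\varepsilon_t=Cnb^{\beta s-1}|t|^{-\beta s}$. Since $1<\kappa/s<2$, (6) implies $\mathbb E|F(\Delta_t)|\le C\varepsilon_t^{\kappa/s}/n$. The sum of these bounds over $t\le-\delta n$ is at most $C_\delta(b/n)^{\alpha-\kappa/s}$, which tends to $0$. As $\phi_t\to1$ when $t\to-\infty$, (18) shows that $\phi_1\to1$.

*Step 2: decorrelation.* Let $H$ be $\mathcal A_{-L}$-measurable, with
$$|H|\le1,\qquad|P_iH|\le C\min\big(1,(W_i/z)^{1/\beta}\big)\quad\text{for all }i.\tag{19}$$
Fix $g\in\mathcal F$, and let $g_*$ be its value on a fixed window of $(X_t/\sqrt z)$. We claim that
$$n|\mathrm{Cov}(H,g_*)|\le\eta_L,\qquad\eta_L\to0,\tag{20}$$
uniformly in $n$ and in such $H$.

Indeed, $\mathrm{Cov}(H,g_*)=\sum_{i<-L}\mathbb E[P_iH\,P_ig_*]$. Lemma 2 at level $z$ and (6) bound the left side of (20) by
$$C\int_0^\infty(1\wedge w^{1/\beta})\sum_{j\ge L-C}\theta_j(w)\,w^{-\kappa-1}\,dw .$$
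This tends to $0$ by dominated convergence, because $r+1/\beta>\kappa>1/\beta$.

By the first assertion of Lemma 2, every $e^{\mathrm i\mathcal M_t}$ satisfies (19). So does $H=1\wedge(U_L/z)$, where
$$U_L=\sum_{j>L}(1\wedge zj^{-\beta})\,Y_{-j}.$$
To see this, note that resampling $\xi_i$ changes $U_L$ by at most $|\zeta_i-\zeta_i'|V_i(1+M')$, where $M'$ is an independent copy of $M^{\mathbf a}$. Moreover $\mathbb EH\le\|U_L/z\|_r^s\le Cz^{1/\beta-s}\to0$.

We have $\mathbb P(W_0>\varepsilon z|\mathcal A_0)\le C\,\mathbb P(Y_0>\varepsilon z/2|\mathcal A_0)$. Applying (20) to $\mathbb 1\{Y_0>\varepsilon z/2\}$ therefore gives, for all $\varepsilon,\delta>0$,
$$\lim_{L\to\infty}\limsup_n\,n\,\mathbb P(W_0>\varepsilon z,\ U_L>\delta z)=0.\tag{21}$$

*Step 3: the martingale during a burst.* Fix $\delta_0>0$. Take a time in $[\delta_0n,(1-\delta_0)n]$ and relabel it $0$. All estimates below are uniform in this choice. Fix $L\le L'$ and $R$, and put $y_i=Y_{-i}/z$. We claim that, on $\{\max_{-L'\le i<0}W_i\le Rz\}$,
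$$\big|\mathcal M_0-\mathcal M_{-L'}-\gamma\,\Xi(y_1,\dots,y_L)\big|\le C(U_L/z)^{1/\beta}+o(1).\tag{22}$$
Here $C$ does not depend on $L,L',R$, and the term $o(1)$ is deterministic.

The difference $\mathcal M_0-\mathcal M_{-L'}$ is the sum over $j>-L'$ of
$$b^{-1}\big(\mathbb E[\bar f_j|\mathcal A_0]-\mathbb E[\bar f_j|\mathcal A_{-L'}]\big).$$
The terms with $j<0$ contribute $O(L'/b)$. By Lemma 2, those with $j>b/\delta$ contribute at most $CL'R^s\delta^{\beta s-1}$.

For the remaining terms, put $\psi=\sum_{i\le L}y_iS^{i-1}\mathbf a$. For large $n$ and $k\le z^{1/\beta}$,
$$0\le\Phi_0(k)-z\psi(k)\le1+CU_L\omega_k,\qquad\Phi_{-L'}(k)\le1+CU_L\omega_k .$$
Only these coordinates matter, because $b=o(z^{1/\beta})$. By (8) and Lemma 1(a), we may replace the initial state $\Phi_0$ by $z\psi$ and drop the second conditional expectation. The total error is at most
$$\frac Cb\sum_{0\le j\le b/\delta}\Big(1\wedge(U_L\omega_j/x)^s+x^{-s}\Big)\le C(U_L/z)^{1/\beta}+o(1).$$

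What remains is $b^{-1}\sum_{0\le j\le b/\delta}\mathbb E\bar f(b^\beta\psi_j)$, with $\psi$ treated as deterministic. If $j\sim\lambda b$, then $b^\beta a_j\to a\lambda^{-\beta}$. By Lemma 3 and bounded convergence, the sum converges, uniformly for $y_i\le R$, to
$$\int_0^{1/\delta}\mathbb E\bar f\Big(a\lambda^{-\beta}\Big(\sum_{i\le L}y_i+M^\psi\Big)\widetilde\Phi\Big)\,d\lambda,$$
where $\widetilde\Phi$ is an independent copy of $\Phi_0$. For $m\ge0$ we have $\int_0^\infty\mathbb E\bar f(m\lambda^{-\beta}\widetilde\Phi)\,d\lambda=m^{1/\beta}I(f)$. The part of the previous integral beyond $1/\delta$ is $O(\delta^{\beta s-1})$, uniformly for $y_i\le R$. Letting $\delta\to0$ proves (22).

If also $W_0\le Rz$, the same proof gives (22) with $\mathcal M_1$ and $\Xi(y_0,\dots,y_L)$ in place of $\mathcal M_0$ and $\Xi(y_1,\dots,y_L)$.

*Step 4: a difference equation.* For $L\le\infty$, define
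$$g_L=e^{\mathrm i\gamma\Xi(y_1,\dots,y_L)}\,F\big(\gamma\,\Xi(y_0,\dots,y_L)-\gamma\,\Xi(y_1,\dots,y_L)\big).$$
By (16), $|g_L|\le CQ(W_0/z)$ uniformly in finite $L$. The same bound holds for $|F(\Delta_0)|$. We claim that
$$\limsup_n\,n\,\mathbb E\big|e^{\mathrm i\mathcal M_0}F(\Delta_0)-e^{\mathrm i\mathcal M_{-L'}}g_L\big|\le\eta_L',\qquad\eta'_L\to0,\tag{23}$$
where $\eta_L'$ does not depend on $L'\ge L$.

By (U), discard $\{W_0\le\varepsilon z\}$. Discard also $\{\max_{-L'\le i\le0}W_i>Rz\}$, whose probability is at most $CL'R^{-\kappa}/n$ with $R$ arbitrary. Then use (21) to discard $\{U_L>\delta z\}$. On the remaining event, (22) bounds the integrand by $C(1+(W_0/z)^{1/\beta})(\delta^{1/\beta}+o(1))$. Choosing $\varepsilon$, then $\delta$, then $L$ proves (23).

For fixed finite $L$, the function $g_L$ is continuous and is bounded by $CQ(|\mathbf y|_1)$. By Lemma 1(c) and (4), it can be truncated near zero and infinity with arbitrarily small error on both sides of (2). So both (2) and (20) apply to it. In particular, $n\mathbb Eg_L$ converges to a number $\Psi_L$.

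Let $L'\to\infty$ in (20), and use (18) and (23). In the original time labels, we obtain
$$\limsup_n\ \sup_{\delta_0n\le t\le(1-\delta_0)n}\big|n(\phi_{t+1}-\phi_t)-\Psi_L\phi_t\big|\le\eta'_L.\tag{24}$$

*Step 5: identification of the limit.* Let $g_{L,t}$ denote $g_L$ evaluated at $y_i=Y^e_{t-i}/y$. By (2),
$$\Psi_L=K\lim_{y\to\infty}y^\kappa\sum_{t\ge0}\mathbb Eg_{L,t}.$$
For $t\ge1$, we have $\Xi(Y^e_{t-1}/y,Y^e_{t-2}/y,\dots)=\mathbb E[(M^e/y)^{1/\beta}|\mathcal A_t]$. These variables form a uniformly integrable martingale. For $L=\infty$, the sum therefore telescopes exactly:
$$\sum_{t\ge0}\mathbb Eg_{\infty,t}=\mathbb EF\big(\gamma(M^e/y)^{1/\beta}\big).$$
By (4) and Proposition 1, $Ky^\kappa$ times this expression tends to $\Psi$.

It remains to compare $L$ with $\infty$. Put $W^e_t=(1+\zeta_t)V_t^e$. By (16), both $g_{L,t}$ and $g_{\infty,t}$ are bounded by $CQ(W_t^e/y)$, and
$$|g_{L,t}-g_{\infty,t}|\le C\big(1+(W^e_t/y)^{1/\beta}\big)(M^e_{t-L}/y)^{1/\beta}.$$
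Lemma 1(c) gives $y^\kappa\sum_t\mathbb P(W^e_t>wy)\le Cw^{-\kappa}$. Thus the analogue of (U) holds for the sum over $t$. Restarting at $\tau_{\delta y}$ and using Lemma 1(a,c) gives
$$y^\kappa\sum_t\mathbb P(W^e_t>\varepsilon y,\ M^e_{t-L}>\delta y)\le C_{\varepsilon,\delta}L^{1-\beta s}.$$
As in (23), it follows that $\Psi_L\to\Psi$.

Now (24) says that $n(\phi_{t+1}-\phi_t)=\Psi\phi_t+o(1)$, uniformly on $[\delta_0n,(1-\delta_0)n]$. By (18), the two remaining intervals contribute $O(\delta_0)$. Since $\phi_1\to1$, we conclude that $\phi_n\to e^\Psi$. This is (17). $\square$

### 7. Proof of Corollary 1

We have
$$\widehat\rho_{A,B,n}(h)-\rho_{A,B,n}(h)=\frac{N_n(f^h)-\rho_{A,B,n}(h)N_n(\mathbb 1_A)+O(h)}{N_n(\mathbb 1_A)} .$$
Apart from the term $O(h)$, the numerator is centered. Theorem 1 and Proposition 1 give $N_n(\mathbb 1_A)/(nv_n)\to\mu(\mathbb 1_A)$ in probability. The result follows from Theorem 1 and Slutsky's lemma. $\square$

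### 8. Proof of Theorem 2

Put $\Theta_\lambda=\min(\lambda^{-\beta}Y',(1+\lambda)^{-\beta}Y'')$. Bounding the minimum by a geometric mean with weight $\eta<1/\alpha$ gives
$$\mathbb E\Theta_\lambda^\kappa\le C\lambda^{-\alpha\eta}(1+\lambda)^{-\alpha(1-\eta)}.$$
So the integral is finite, and it is clearly positive.

In the rest of the proof the input is $e$, and we write $M=M^e$. By Step 3 of the proof of Proposition 1,
$$c_0\rho(h)=K\lim_{x\to\infty}x^\kappa\sum_t\mathbb P(Y^e_t>x,\ Y^e_{t+h}>x).\tag{25}$$
Choose $x=x_h\to\infty$ so that the expression under the limit is within $h^{-\alpha}$ of its limit. Put $z=xh^\beta$ and $\tau=\tau_{\varepsilon z}$.

For $y\ge x$, restarting at $\tau_y$ and applying Lemma 1 gives
$$\mathbb E\#\{t:Y^e_t>x,\ M_{t+1}>y\}\le C\,\mathbb E[(M/x)^{1/\beta};M>y]\le C(y/x)^{1/\beta}y^{-\kappa}.$$
Also $\mathbb P(Y^e_{t+h}>x|\mathcal A_{t+1})\le C(M_{t+1}/z)^r$. Sum over dyadic ranges of $M_{t+1}$ between $x$ and $\varepsilon z$. The times $t<\tau-1$ then contribute at most $C\varepsilon^{r+1/\beta-\kappa}h^{1-\alpha}$ to (25). The time $\tau-1$ contributes $O_\varepsilon(h^{-\alpha})$.

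The times $t\ge\tau$ contribute $h^{1-\alpha}\int_0^\infty p_h(\lambda)\,d\lambda$ to the normalized sum, where
$$p_h(\lambda)=z^\kappa\,\mathbb P\big(\tau<\infty,\ Y^e_{\tau+\lfloor\lambda h\rfloor}>x,\ Y^e_{\tau+\lfloor\lambda h\rfloor+h}>x\big).$$
Lemma 1 gives $p_h(\lambda)\le C_\varepsilon(1\wedge\lambda^{-\beta s})$.

Given $\tau<\infty$, the variable $M/z$ converges in law to a Pareto variable on $(\varepsilon,\infty)$ with index $\kappa$. Apply Lemma 3, conditionally on $\mathcal A_\tau$, with $y_i=Y^e_{\tau-i}/z$. The sums $\sum y_i=M_\tau/z$ are tight, and $\sum_{i\ge2}y_i\le\varepsilon$. Hence $m_j+M^\psi=M/z+O(\varepsilon)+o_P(1)$. It follows that the lower and upper limits of $p_h(\lambda)$ lie between the two numbers
$$c_0\int_\varepsilon^\infty\mathbb P\big(a(m\mp C\varepsilon)\Theta_\lambda>1\big)\,\kappa m^{-\kappa-1}\,dm .$$
As $\varepsilon\to0$, both tend to $c_0a^\kappa\mathbb E\Theta_\lambda^\kappa$, and both are bounded by a constant multiple of this integrable function of $\lambda$. Integrate over $\lambda$, let $h\to\infty$ and then $\varepsilon\to0$. Substitution in (25) proves the theorem. $\square$
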